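# Certifying the Support of the Best Mixed Arm: The Empirical Gap Is a z-Score

Claude

*Autonomous unpublished manuscript*

## Abstract

In constrained best mixed arm identification (CBMAI), a learner samples $K$ arms with unknown rewards and $L$ types of unknown costs, and reports the optimal support of a linear program. Tang, Jain, Nayyar and Nuzzo measure the hardness of an instance by gaps that depend on the unknown means. We ask what their smallest gap says when it is evaluated at the empirical means. Under non-adaptive Gaussian sampling it is a valid z-score, with no correction for $K$ or $L$. Given that the reported support is wrong, the empirical gap exceeds $1.96$ standard errors with probability at most $0.05$. Guarantees of this kind were known for polyhedral selection events, such as picking the largest mean, whereas here the events are non-convex. We also prove a time-uniform version: the worst-case error of any sequence of stopping thresholds equals the crossing probability of a single Gaussian random walk. The certificate takes polynomial time, and the true gap it needs is optimal up to an additive $O(\sqrt{\log(K+L)})$. Adaptive sampling, by contrast, can force a threshold of order $\sqrt L$.

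## 1 Introduction

A fixed-budget bandit algorithm ends by naming an answer. Its guarantee involves gaps of the unknown instance, so a user who has spent the budget still does not know whether to trust that answer. For unconstrained best arm identification with fixed sample sizes, there is a classical remedy. One compares the winner with the runner-up by an ordinary two-sided z-test, and no correction for the number of arms is needed [2].

In the CBMAI problem of Tang et al. [1], the answer is one of $\binom{K+L}{L+1}$ bases of a linear program with a noisy constraint matrix. The instances sharing an answer form a non-convex set, bounded by hypersurfaces of degree up to $L+1$. The smallest gap in [1] is the distance to the boundary of this set. In high dimension, noise can carry an observation far beyond a curved boundary. The usual safeguard is to bound the total deviation of the coordinates involved. That approach gives thresholds that grow with the dimension, and it is the source of the factor $3^{(L+1)^2}$ in the error bound of [1].

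We ask: *how large must the gap of the empirical instance be before its optimal support can be trusted?* To our knowledge, this has not been studied.

**Our Algorithm and Contributions.** (i) We give the Plug-in Gap Certification (PGC) algorithm and show that the two-sided normal quantile is a valid threshold for all $K$ and $L$, even conditionally on the reported support (Theorem 1). (ii) We dominate the whole sequence of empirical gaps by one scalar random walk, which determines the worst-case error of every stopping boundary exactly (Theorems 2 and 4). (iii) We prove a nearly optimal bound on the probability of obtaining a certificate. It implies an error bound for uniform sampling in which the required budget depends only logarithmically on $L$, given the gap (Theorems 3 and 4). (iv) We show that adaptive sampling does need a correction, and give one that is optimal up to a logarithmic factor in the worst case (Theorem 5).

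**Related Literature.** Three lines of work are close to ours.

**Rank Verification.** The test of Gutmann and Maymin [2] was extended to exponential families in [3] and to unequal variances in [4]. Sood [5], the closest work, treats top-$k$ selection under any Gaussian covariance. These selection events are polyhedra, as in [6]. Our Lemma 2 is their truncated-normal argument. What is new in Theorem 1 is the reduction of a non-convex selection event to polyhedral ones through linear programming duality.

**Fixed-Confidence Identification.** Half the square of our statistic is the generalized likelihood ratio used for stopping in [7]. General thresholds grow with the number of unknown means involved in each comparison [8], and our adaptive upper bound borrows that way of counting. Mixed arms are treated in [9] for known costs. Das, Azize and Basu [10] treat $\epsilon$-optimal mixed arms under unknown costs, with guarantees of optimality as the error level tends to zero. These works allow adaptive sampling. We restrict the sampling rule and obtain the exact threshold at every error level.

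**Perturbed Linear Programs and Determinants.** Cheung and Cucker [11] characterize the distance to a change of optimal basis through singular submatrices. Proposition 1 is a weighted version of their result. Asymptotic inference with a noisy right-hand side appears in [12]. For one prespecified rank hypothesis, a chi-squared bound on the smallest singular value is known [13]. Efron and Tibshirani [14] explain how boundary curvature biases a naive z-score. Theorem 2 was suggested by two geometric facts: determinantal varieties are minimal [15], and the distance to a mean-convex boundary is superharmonic [16]. Our proof does not use either result.

**Notation.** We write $[M]=\{1,\dots,M\}$, $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F$ for the Frobenius norm. $\Phi$ is the standard normal distribution function, $\bar\Phi=1-\Phi$, and $q_\delta=\bar\Phi^{-1}(\delta)$.

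## 2 Preliminaries

**Problem Statement.** There are $K$ arms and $L\ge1$ cost constraints with known bounds $\bar c$. The first $K_0\geq1$ arms have unknown means, and the others have known means. An *instance* is a matrix $\theta\in\mathbb R^{(L+1)\times K_0}$ with columns $\theta_a=(c_{1,a},\dots,c_{L,a},r_a)^T$. Pulling arm $a\le K_0$ returns an independent $\mathcal N(\theta_a,\Sigma)$ vector, where $\Sigma$ is known and positive definite. The model of [1] has $\Sigma=\mathrm{diag}(\sigma_c^2,\dots,\sigma_c^2,\sigma_r^2)$.

As in [1], we treat the slack variables as virtual arms $K+1,\dots,K+L$. The best mixed arm solves

$$\max\{\mu^T\mathbf x:\mathbf A\mathbf x=\mathbf b,\ \mathbf x\ge0\},\qquad \mu=\begin{pmatrix}\mathbf r\\ \mathbf 0\end{pmatrix},\quad \mathbf A=\begin{pmatrix}\mathbf c&\mathbf I\\ \mathbf 1^T&\mathbf 0^T\end{pmatrix},\quad \mathbf b=\begin{pmatrix}\bar c\\1\end{pmatrix}.$$

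A *basis* is a set $\mathcal J\subset[K+L]$ of size $L+1$. When $\mathbf A_{\mathcal J}$ is invertible, put $x=\mathbf A_{\mathcal J}^{-1}\mathbf b$, $\lambda^T=\mu_{\mathcal J}^T\mathbf A_{\mathcal J}^{-1}$ and $\ell_a=\mu_a-\lambda^T\mathbf A_a$. The *cell* of $\mathcal J$ is

$$C_{\mathcal J}=\{\theta:\ \mathbf A_{\mathcal J}\text{ is invertible},\ x>0,\ \ell_a<0\text{ for all }a\notin\mathcal J\}.$$

Cells are open and disjoint. Their union consists of the instances satisfying Assumption 1 of [1], namely those with a unique optimal solution that has exactly $L+1$ nonzero coordinates. We write $\mathcal I(\theta)=\mathcal J$ on $C_{\mathcal J}$, and $\mathcal I(\theta)=\bot$ if $\theta$ lies in no cell.

A certification procedure either returns a basis or abstains. It *errs* if it returns a basis other than $\mathcal I(\theta)$. We want the error probability to be at most $\delta$ on every instance, with as few abstentions as possible.

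**Remark 1.** (i) We assume nothing about the true instance. If it is degenerate or infeasible, any returned basis is an error. (ii) Cells are non-convex already for $K_0=K=2$ and $L=1$. Swapping the two arms preserves $C_{\{1,2\}}$, but the midpoint of an instance and its swap lies in no cell.

## 3 The Plug-in Gap Certification (PGC) Algorithm

Fix an *allocation* $n=(n_a)_{a\le K_0}$ of positive numbers of pulls. We measure perturbations in standard errors by writing

$$\theta\oplus Y=\theta+\Sigma^{1/2}\,Y\,\mathrm{diag}(n)^{-1/2},$$

and we call $\|Y\|_F$ the distance between $\theta$ and $\theta\oplus Y$. The empirical means under this allocation are $\hat\theta=\theta\oplus G$, where $G$ has independent $\mathcal N(0,1)$ entries.

**Definition 1 (Gap).** For $\theta\in C_{\mathcal J}$, let $\Gamma_n(\theta)=\min\{\|Y\|_F:\theta\oplus Y\notin C_{\mathcal J}\}$. If $\mathcal I(\theta)=\bot$, let $\Gamma_n(\theta)=0$.

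The gap is finite, since arm 1 can be made either optimal on its own or infeasible on its own. It is the distance to $\{\mathcal I=\bot\}$, so it is 1-Lipschitz. Also, $\Gamma_{kn}=\sqrt k\,\Gamma_n$.

To compute the gap, fix $\mathcal J$ and attach a square matrix to each arm $a\in[K+L]$.

- For $a\in\mathcal J$, let $M_a$ be $\mathbf A_{\mathcal J}$ with the column of $a$ replaced by $\mathbf b$, and let $D_a=\det M_a$.
- For $a\notin\mathcal J$, let $M_a=\begin{pmatrix}\mathbf A_{\mathcal J}&\mathbf A_a\\ \mu_{\mathcal J}^T&\mu_a\end{pmatrix}$, and let $D_a=-\det M_a$.

When $\mathbf A_{\mathcal J}$ is invertible, $D_a$ equals $x_a\det\mathbf A_{\mathcal J}$ in the first case and $-\ell_a\det\mathbf A_{\mathcal J}$ in the second. The last row of $\mathbf A_{\mathcal J}\,\mathrm{adj}(\mathbf A_{\mathcal J})\mathbf b=\det(\mathbf A_{\mathcal J})\mathbf b$ gives $\det\mathbf A_{\mathcal J}=\sum_{a\in\mathcal J\cap[K]}D_a$ at every instance. Therefore

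$$C_{\mathcal J}=\{D_a>0\text{ for all }a\}\ \cup\ \{D_a<0\text{ for all }a\}.\tag{1}$$

We call $\{D_a=0\}$ *wall $a$*. The unknown entries of $M_a$ form a submatrix, so

$$M_a(\theta\oplus Y)=M_a(\theta)+P_aYQ_a.\tag{2}$$

Here the cost and reward rows of $P_a$ are the corresponding rows of $\Sigma^{1/2}$, and its row for the constraint $\mathbf 1^Tp=1$ is zero. The $(j,k)$ entry of $Q_a$ is $n_j^{-1/2}$ if column $k$ of $M_a$ belongs to the unknown arm $j$, and zero otherwise. For $\theta\in C_{\mathcal J}$, set $H_a=Q_aM_a(\theta)^{-1}P_a$.

**Proposition 1.** *For $\theta\in C_{\mathcal J}$, the gap is the distance to the nearest wall, and $\Gamma_n(\theta)=1/\max_a\|H_a\|$. In the model of [1], $\Gamma_{\mathbf 1}(\theta)=\Delta:=\min\{\Delta_0,\Delta_{(L+2)}\}$, the constant in the lower bound of that paper.*

The proof, which recalls the definitions of these two gaps, is in Appendix B.2. The empirical gap thus costs one linear program and $K+L$ matrix inverses and norms.

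> **Algorithm 1: Plug-in Gap Certification (PGC)**
>
> **Input:** allocation $n$; number of rounds $T\le\infty$; positive thresholds $(z_k)_{k\le T}$.
>
> For $k=1,\dots,T$:
>
> 1. Pull each arm $a\le K_0$ another $n_a$ times. Let $\hat\theta_k$ be the empirical means of all samples so far.
> 2. Compute $\hat{\mathcal I}_k=\mathcal I(\hat\theta_k)$ and $\hat\Gamma_k=\Gamma_{kn}(\hat\theta_k)$.
> 3. If $\hat\Gamma_k>z_k$, return $\hat{\mathcal I}_k$.
>
> If no round returns a basis, abstain.

The *fixed-budget version* uses $T=1$ and $z_1=q_{\delta/2}$. For it we drop the subscript $k$ and write $\Gamma=\Gamma_n(\theta)$.

**Remark 2.** The allocation may be chosen from a separate adaptive pilot, such as a run of the SFSR algorithm of [1]. The guarantees then hold conditionally on the pilot, provided its samples are not reused.

## 4 Analysis

### 4.1 Preliminaries

Each of our three upper bounds rests on one property of the cells.

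**Proposition 2.** *Let $\mathcal J$ be a basis, and let $d=(L+1)K_0$.*

*(a) If $\theta\notin C_{\mathcal J}$, there is a unit vector $v\in\mathbb R^{L+1}$ such that $\theta\oplus Y\notin C_{\mathcal J}$ whenever $v^TY=0$.*

*(b) If $\theta\in C_{\mathcal J}$, there is an orthonormal basis $E_1,\dots,E_d$ of $\mathbb R^{(L+1)\times K_0}$ such that*

$$\Gamma_n(\theta\oplus tE_i)\le\Gamma_n(\theta)+t\,\mathbb 1\{i=1\}\qquad\text{for all } i \text{ and all } |t|<\Gamma_n(\theta).$$

*(c) If $\theta\in C_{\mathcal J}$, then $\|H_a\|_F^2\le3/\Gamma_n(\theta)^2$ for every arm $a$.*

The proof is in Appendix B.3. Part (c) uses the walls jointly: bounding the operator norms of all the $H_a$ bounds the Frobenius norm of each, with no loss in the dimension.

### 4.2 Upper Bounds on the Error Probability of the PGC Algorithm

**Theorem 1.** *For every instance $\theta$, every basis $\mathcal J\ne\mathcal I(\theta)$ and every $z\ge0$,*

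$$\mathbb P_\theta(\hat{\mathcal I}=\mathcal J,\ \hat\Gamma>z)\le2\bar\Phi(z)\,\mathbb P_\theta(\hat{\mathcal I}=\mathcal J).$$

*In particular, fixed-budget PGC errs with probability at most $\delta\cdot\mathbb P_\theta(\hat{\mathcal I}\ne\mathcal I(\theta))\le\delta$.*

*Proof Sketch.* By Proposition 2(a), a single combination $v$ of the reward and the costs witnesses that $\mathcal J$ is wrong. Condition on the noise in all other combinations. Every determinant $D_a$ becomes affine, so the cell becomes two polyhedra, and neither contains the conditional mean. See Appendix B.4.

**Remark 3.** For the size $K=24$, $L=2$ used in [1], calibrating by the total deviation $\|G\|_F$ at level $0.05$ gives the threshold $9.63$. Theorem 1 gives $1.96$. The squared thresholds differ by a factor of about $24$.

**Theorem 2.** *For every instance $\theta$, the sequence $(\hat\theta_k)_{k\ge1}$ can be coupled with a random walk $(Z_k)$, started at $0$ and with independent $\mathcal N(0,1)$ steps, so that almost surely*

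$$\hat\Gamma_k\le\Gamma_{kn}(\theta)\,\mathbb 1\{\hat{\mathcal I}_k=\mathcal I(\theta)\}+\frac{|Z_k|}{\sqrt k}\qquad\text{for all }k\ge1.$$

*Consequently, PGC errs with probability at most*

$$\alpha(z):=\mathbb P\big(|Z_k|>z_k\sqrt k\text{ for some }k\le T\big).$$

*Proof Sketch.* In inverted time $1/k$, the empirical means follow a Brownian motion started at $\theta$. We approximate it by a walk that steps along the frames of Proposition 2(b). Only one direction in each frame can increase the gap, and the walk cannot change cells without the gap vanishing. The gap is therefore dominated by a reflected scalar Brownian motion. See Appendix B.5.

Every two-sided boundary for a single Gaussian mean thus gives a stopping rule for CBMAI. For example, Robbins' boundary [17], $z_k^2=(1+1/k)\log((k+1)/\delta^2)$, has $\alpha(z)\le\delta$ with $T=\infty$.

We next show that PGC rarely abstains once the true gap is moderately large.

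**Theorem 3.** *If $\mathcal I(\theta)\ne\bot$, then for every $z\ge0$,*

$$\mathbb P_\theta\big(\hat{\mathcal I}\ne\mathcal I(\theta)\ \text{ or }\ \hat\Gamma\le z\big)\le(K+L)\,\bar\Phi(\Gamma-z-9).$$

*Proof Sketch.* Proposition 2(c) controls the variance of each determinant and of its gradient. This puts the median signed distance to each wall at or above $\Gamma-9$. Gaussian isoperimetry and a union bound finish the proof. See Appendix B.6. The constant $9$ is not optimized.

**Remark 4.** (i) Taking $z=0$ and $K_0=K$, the uniform sampling baseline USLP of [1] with budget $N\geq K$ misidentifies the support with probability at most

$$(K+L)\,\bar\Phi\big(\Delta\sqrt{\lfloor N/K\rfloor}-9\big).$$

This attains the exponent $\Delta^2/(2K)$, which USLP cannot exceed by Theorem 2 of [1]. It also shows that $O(1+\Delta^{-2}\log((K+L)/\delta))$ pulls per arm suffice for error probability $\delta$.

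(ii) The prefactor cannot be replaced by a constant. With one arm and $L$ independent costs, each $\Gamma$ standard errors below its bound, the misidentification probability is $1-\Phi(\Gamma)^L$.

(iii) The hardness itself can be estimated. By Theorems 2 and 3, the interval $[\hat\Gamma-q_{\delta/2},\ \hat\Gamma+9+q_{\delta/(K+L)}]$ contains $\Gamma$ with probability at least $1-2\delta$.

### 4.3 Lower Bounds

**Theorem 4.** *(a) For every threshold sequence, the supremum of the error probability of PGC over all problems and instances equals $\alpha(z)$. It is approached with $K=3$, $L=1$ and $\mathcal I(\theta)\ne\bot$.*

*(b) Suppose a procedure uses the fixed allocation $n$ and errs with probability at most $\delta$ on every instance. If $\mathcal I(\theta)\neq\bot$, it returns $\mathcal I(\theta)$ with probability at most $\Phi(\Gamma-q_\delta)$ under $\theta$.*

The proof is in Appendix B.7. To obtain a correct certificate with probability $1-\beta$, every such procedure needs $\Gamma\ge q_\delta+q_\beta$. By Theorem 3, PGC needs only

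$$\Gamma\ge q_{\delta/2}+q_{\beta/(K+L)}+9.$$

Finally, we consider reusing the samples of an adaptive algorithm such as SFSR. In the next theorem, $\hat\Gamma$ is computed with the realized allocation.

**Theorem 5.** *(a) Let $\nu=\min\{K_0,L+2\}$. For any adaptive rule that makes at most $N$ pulls and pulls every unknown arm, and any $z\geq0$,*

$$\mathbb P_\theta(\hat{\mathcal I}\ne\mathcal I(\theta),\ \hat\Gamma>z)\le2(K_0N)^{\nu}\,\bar\Phi(z).$$

*(b) For each $L$ there are an instance with $K=L+2$ and $\mathcal I(\theta)\ne\bot$, and an adaptive rule pulling each unknown arm once or twice, such that*

$$\mathbb P_\theta\big(\hat{\mathcal I}\ne\mathcal I(\theta),\ \hat\Gamma>\sqrt L/5\big)\to1\qquad\text{as }L\to\infty.$$

The proof is in Appendix B.8. The threshold $z^2=2\log(1/\delta)+2\nu\log(K_0N)$ is therefore valid for every such rule, and a term linear in $\nu$ cannot be avoided in general. Part (b) concerns a worst-case rule, not SFSR in particular.

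## 5 Conclusions

The gap that describes the hardness of CBMAI also certifies its answer. Under non-adaptive sampling, the empirical gap has exactly the worst-case calibration of a single Gaussian mean, both at a fixed budget and over time. This depends on the convention of [1] that the answer includes the virtual arms, as Appendix A shows.

Two questions remain open. We do not know the smallest valid threshold for the samples of SFSR itself. Our proofs also need a common covariance $\Sigma$, and we do not know what happens when the covariance varies arbitrarily across arms.

## References

[1] D. Tang, R. Jain, A. Nayyar, P. Nuzzo. Pure exploration for constrained best mixed arm identification with a fixed budget. arXiv:2405.15090.

[2] S. Gutmann, Z. Maymin. Is the selected population the best? *Ann. Statist.* 15, 1987.

[3] K. Hung, W. Fithian. Rank verification for exponential families. *Ann. Statist.* 47, 2019.

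[4] J. Goldwasser, W. Fithian, G. Hooker. Gaussian rank verification. arXiv:2501.14142.

[5] A. Sood. Powerful rank verification for multivariate Gaussian data with any covariance structure. arXiv:2503.01065.

[6] J. Lee, D. Sun, Y. Sun, J. Taylor. Exact post-selection inference, with application to the lasso. *Ann. Statist.* 44, 2016.

[7] A. Garivier, E. Kaufmann. Optimal best arm identification with fixed confidence. *COLT*, 2016.

[8] E. Kaufmann, W. Koolen. Mixture martingales revisited with applications to sequential tests and confidence intervals. *JMLR* 22, 2021.

[9] E. Carlsson, D. Basu, F. Johansson, D. Dubhashi. Pure exploration in bandits with linear constraints. *AISTATS*, 2024.

[10] U. Das, A. Azize, D. Basu. Safely optimal: pure exploration in bandits with unknown linear constraints. arXiv:2612.41198.

[11] D. Cheung, F. Cucker. Solving linear programs with finite precision: I. Condition numbers and random programs. *Math. Program.* 99, 2004.

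[12] S. Liu, F. Bunea, J. Niles-Weed. Asymptotic confidence sets for random linear programs. arXiv:2302.12364.

[13] P. Guggenberger, F. Kleibergen, S. Mavroeidis, L. Chen. On the asymptotic sizes of subset Anderson–Rubin and Lagrange multiplier tests in linear instrumental variables regression. *Econometrica* 80, 2012.

[14] B. Efron, R. Tibshirani. The problem of regions. *Ann. Statist.* 26, 1998.

[15] M. Bordemann, J. Choe, J. Hoppe. The minimality of determinantal varieties. *J. Reine Angew. Math.* 773, 2021.

[16] R. Lewis, J. Li, Y. Li. A geometric characterization of a sharp Hardy inequality. *J. Funct. Anal.* 262, 2012.

[17] H. Robbins. Statistical methods related to the law of the iterated logarithm. *Ann. Math. Statist.* 41, 1970.

[18] S. Ethier, T. Kurtz. *Markov Processes: Characterization and Convergence.* Wiley, 1986.

[19] C. Borell. The Brunn–Minkowski inequality in Gauss space. *Invent. Math.* 30, 1975.

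## Appendix A. Example of Failure without Virtual Arms

Suppose the answer lists only the true arms in the support. Take $K=2$, $K_0=1$, $n_1=1$, $\Sigma=\mathbf I$ and $\bar c=\mathbf 0$. The known arm 2 has costs $-\mathbf 1$ and reward $0$. Arm 1 has costs $-\mathbf 1/L$ and reward $L$, so the correct answer is $\{1\}$.

Every instance in which arm 1 has positive reward and some positive cost has answer $\{1,2\}$. With probability tending to one as $L\to\infty$, the empirical answer is therefore $\{1,2\}$. Its distance to any other answer is at least

$$\min\Big\{\hat r_1,\ \Big(\sum_l\max(\hat c_{l,1},0)^2\Big)^{1/2}\Big\}=(1+o_{\mathbb P}(1))\sqrt{L/2}.$$

No threshold independent of $L$ is valid for this coarser answer. Deleting arm 2 gives the same failure for the answer "infeasible", which is why PGC never returns that answer.

## Appendix B. Proofs of Propositions and Theorems

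### B.1 Auxiliary Results

**Lemma 1.** *Let $\theta\in C_{\mathcal J}$. If $H_a=0$, then $D_a$ is constant and wall $a$ is empty. Otherwise, take a singular value decomposition $H_a=\sum_{i=1}^m u_iv_i^T/s_i$ with $0<s_1\le\dots\le s_m$. Put $S=\mathrm{diag}(s_1,\dots,s_m)$ and $y=(v_i^TYu_j)_{i,j\le m}$. Then*

$$D_a(\theta\oplus Y)=D_a(\theta)\,\frac{\det(S+y)}{\det S},$$

*and the distance from $\theta\oplus Y$ to wall $a$ is $\sigma_{\min}(S+y)$.*

*Proof.* By (2) and two applications of $\det(\mathbf I+XX')=\det(\mathbf I+X'X)$,

$$D_a(\theta\oplus Y)/D_a(\theta)=\det(\mathbf I+H_aY)=\det(\mathbf I+S^{-1}y).$$

The entries of $y$ are the coordinates of $Y$ along the orthonormal matrices $v_iu_j^T$. The Frobenius distance from a square matrix to the singular matrices is its smallest singular value. ∎

**Lemma 2.** *Let $g$ be a standard Gaussian vector, and let $C$ be open and convex with $0\notin C$. The probability that $C$ contains the closed ball of radius $z$ around $g$ is at most $2\bar\Phi(z)\,\mathbb P(g\in C)$.*

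*Proof.* Choose a unit vector $u$ with $u^Tw>0$ for all $w\in C$, and condition on the component of $g$ orthogonal to $u$. The event $g\in C$ becomes $u^Tg\in(t_0,t_1)$ for a possibly empty interval with $t_0\ge0$. The ball event forces $u^Tg\in(t_0+z,t_1)$. If this interval is nonempty, the ratio of the two conditional probabilities is at most

$$\frac{\bar\Phi(t_0+z)-\bar\Phi(t_1)}{\bar\Phi(t_0)-\bar\Phi(t_1)}\le\frac{\bar\Phi(t_0+z)}{\bar\Phi(t_0)}\le\frac{\bar\Phi(z)}{\bar\Phi(0)},$$

where the last step uses the log-concavity of $\bar\Phi$. ∎

### B.2 Proof of Proposition 1

By (1), no wall meets $C_{\mathcal J}$, and a ball around $\theta$ that meets no wall lies in $C_{\mathcal J}$. By Lemma 1, wall $a$ is at distance $s_1=1/\|H_a\|$. This proves the formula.

Now take $n=\mathbf 1$ and the diagonal $\Sigma$ of [1]. There, $\Delta_0$ is the distance to the instances at which $\mathbf A_{\mathcal J}$ is singular or $x\not\ge0$. The gap $\Delta_{(L+2)}$ is the distance to the instances at which $\mathcal J$ is feasible and another feasible basis has at least the same value. Both sets miss $C_{\mathcal J}$, so $\Delta\ge\Gamma_{\mathbf 1}(\theta)$.

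For the converse, suppose first that a nearest wall belongs to some $a\in\mathcal J$. Along $Y=-tv_1u_1^T$, the determinant $D_a$ changes sign at $t=s_1$. For each $t>s_1$, either $\det\mathbf A_{\mathcal J}$ vanishes on the segment $[0,t]$ or $x_a<0$ at its end. Hence $\Delta_0\le s_1=\Gamma_{\mathbf 1}(\theta)$.

Otherwise, at a nearest point on the walls, all $D_j$ with $j\in\mathcal J$ keep their signs. At that point $x>0$, and $\ell_a=0$ for some $a\notin\mathcal J$. The feasible set is bounded, so a simplex pivot on $a$ gives another feasible basis of equal value. Hence $\Delta_{(L+2)}\le\Gamma_{\mathbf 1}(\theta)$. ∎

### B.3 Proof of Proposition 2

**(a)** For $\eta\in\mathbb R^{L+1}$ and $\tau\in\{0,1\}$, the row vector $\tau\mu^T-\eta^T\mathbf A$ depends on the instance only through $\zeta^T\theta$, where $\zeta=(-\eta_1,\dots,-\eta_L,\tau)^T$. Let $v$ be the unit vector along $\Sigma^{1/2}\zeta$, or any unit vector if $\zeta=0$. If $v^TY=0$, this row vector is the same at $\theta$ and at $\theta'=\theta\oplus Y$. We choose $(\eta,\tau)$ according to why $\theta\notin C_{\mathcal J}$.

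- If $\mathbf A_{\mathcal J}(\theta)$ is singular, take $\tau=0$ and $\eta\ne0$ with $\eta^T\mathbf A_{\mathcal J}(\theta)=0$. Then $\mathbf A_{\mathcal J}(\theta')$ is singular.
- If $x_i(\theta)\le0$, take $\tau=0$ and $\eta^T=e_i^T\mathbf A_{\mathcal J}(\theta)^{-1}$. Then $\eta^T\mathbf A_{\mathcal J}(\theta')=e_i^T$. So $x_i(\theta')=\eta^T\mathbf b\le0$ whenever $\mathbf A_{\mathcal J}(\theta')$ is invertible.
- If $\ell_a(\theta)\ge0$ for some $a\notin\mathcal J$, take $\tau=1$ and $\eta=\lambda(\theta)$. Whenever $\mathbf A_{\mathcal J}(\theta')$ is invertible, we get $\lambda(\theta')=\eta$ and $\ell_a(\theta')=\ell_a(\theta)\ge0$.

In every case $\theta'\notin C_{\mathcal J}$.

**(b)** Apply Lemma 1 to a nearest wall, so that $s_1=\Gamma_n(\theta)$. Extend the matrices $v_iu_j^T$ to an orthonormal basis with $E_1=v_1u_1^T$.

The point $\theta\oplus(-s_1E_1)$ lies on the wall, at distance $s_1+t$ from $\theta\oplus tE_1$. For $i\ne1$, the point $\theta\oplus(tE_i-s_1E_1)$ also lies on the wall, because its matrix $S+y$ is triangular with first diagonal entry zero. This point is at distance $s_1$ from $\theta\oplus tE_i$. Since $|t|<s_1$, each $\theta\oplus tE_i$ is still in $C_{\mathcal J}$, so these distances bound its gap.

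**(c)** Write $\mathbf B=\mathbf A_{\mathcal J}(\theta)$ and $\mathbf A_{\mathcal J}(\theta\oplus Y)=\mathbf B+PYQ$ as in (2). Put

$$H=Q\mathbf B^{-1}P,\qquad w=Qx,\qquad \gamma_i^T=e_i^T\mathbf B^{-1}P/x_i\quad(i\in\mathcal J).$$

Row $j$ of $H$ is $w_j\gamma_j^T$ for $j\in\mathcal J\cap[K_0]$. The other rows of $H$, and the other entries of $w$, are zero.

For $i\in\mathcal J$ we have $P_i=P$, $Q_i=Q(\mathbf I-e_ie_i^T)$ and $M_i=\mathbf B(\mathbf I+(x-e_i)e_i^T)$. Inverting the rank-one update gives

$$H_i=Q(\mathbf I-xe_i^T/x_i)\mathbf B^{-1}P=H-w\gamma_i^T.$$

If $w=0$, then $H=0$, and we set $\bar H=0$. Otherwise, let $\bar\gamma=H^Tw/\|w\|^2$ and $\bar H=H-w\bar\gamma^T$. Since $w^TH_i=\|w\|^2(\bar\gamma-\gamma_i)^T$, Proposition 1 gives $\|w\|\,\|\bar\gamma-\gamma_i\|\le\|H_i\|\le1/\Gamma$. Therefore

$$\|\bar H\|_F^2=\sum_{j\in\mathcal J\cap[K_0]}w_j^2\,\|\gamma_j-\bar\gamma\|^2\le1/\Gamma^2.$$

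For $a\notin\mathcal J$, block inversion writes $M_a^{-1}$ as $\mathrm{diag}(\mathbf B^{-1},0)$ plus a rank-one matrix. So $H_a-H$ has rank at most one.

For every arm $a$, then, $H_a-\bar H$ has rank at most two. By the Eckart–Young theorem, the squared singular values of $H_a$ beyond the first two sum to at most $\|\bar H\|_F^2$. The first two singular values are each at most $1/\Gamma$. ∎

### B.4 Proof of Theorem 1

Take $v$ from Proposition 2(a). Write $G=G^\perp+vg^T$ with $g=G^Tv$. Then $g$ is a standard Gaussian vector independent of $G^\perp$, and $v^TG^\perp=0$. Condition on $G^\perp$.

By (2), $M_a(\hat\theta)$ is a fixed matrix plus the rank-one term $(P_av)(g^TQ_a)$. Each $D_a(\hat\theta)$ is therefore affine in $g$. By (1), the event $\hat{\mathcal I}=\mathcal J$ is the event $g\in C^+\cup C^-$ for two disjoint open polyhedra $C^\pm$. Neither contains $0$, because $\theta\oplus G^\perp\notin C_{\mathcal J}$.

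The map $g\mapsto vg^T$ is an isometry. So if $\hat{\mathcal I}=\mathcal J$ and $\hat\Gamma>z$, the closed ball of radius $z$ around $g$ lies in $C^+\cup C^-$. Being connected, it lies in one of the two. Apply Lemma 2 to each, add the bounds, and average over $G^\perp$. Summing over $\mathcal J\ne\mathcal I(\theta)$ gives the last claim. ∎

### B.5 Proof of Theorem 2

Let $F(Y)=\Gamma_n(\theta\oplus Y)$. At each $Y$ with $F(Y)>0$, choose a frame $E_1(Y),\dots,E_d(Y)$ by applying Proposition 2(b) to $\theta\oplus Y$. At other points choose any orthonormal frame.

Let $\xi_j$ be uniform signs and $i_j$ be uniform on $[d]$, all independent. For $\epsilon>0$, start both of the following processes at zero:

$$X^\epsilon_{j}=X^\epsilon_{j-1}+\epsilon\sqrt d\,\xi_j\,E_{i_j}(X^\epsilon_{j-1}),\qquad W^\epsilon_{j}=W^\epsilon_{j-1}+\epsilon\sqrt d\,\xi_j\,\mathbb 1\{i_j=1\}.$$

Each variable takes finitely many values, so the choice of frames raises no measurability issue. By Proposition 2(b),

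$$F(X_j^\epsilon)-F(X_{j-1}^\epsilon)\le W_j^\epsilon-W_{j-1}^\epsilon\qquad\text{whenever }F(X^\epsilon_{j-1})>\epsilon\sqrt d.\tag{3}$$

Place step $j$ at time $j\epsilon^2$ and interpolate linearly. Each process is a martingale whose increments are bounded by $\epsilon\sqrt d$ and have conditional covariance $\epsilon^2$ times the identity. By the martingale functional central limit theorem [18, Theorem 7.1.4], such processes converge in law to standard Brownian motion as $\epsilon\to0$. The pairs are therefore tight. Passing to a subsequence and using Skorokhod representation, we may assume that they converge almost surely, locally uniformly, to a pair $(X,W)$. Each of $X$ and $W$ is a standard Brownian motion.

If $F(X_u)>0$ throughout $[s,t]$, the condition in (3) holds on that interval for all small $\epsilon$. Summing (3) and passing to the limit gives

$$F(X_t)-F(X_s)\le W_t-W_s.\tag{4}$$

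Let $\rho_t=W_t-\min_{s\le t}W_s$, and consider any $t$ with $F(X_t)>0$. If $F(X_\cdot)$ has no zero on $[0,t]$, the path $\theta\oplus X_\cdot$ stays in one cell, and (4) gives $F(X_t)\le F(0)+\rho_t$. Otherwise, letting $s$ decrease to the last zero before $t$ gives $F(X_t)\le\rho_t$. Thus, for all $t$ simultaneously,

$$F(X_t)\le F(0)\,\mathbb 1\{\mathcal I(\theta\oplus X_t)=\mathcal I(\theta)\}+\rho_t.\tag{5}$$

By Lévy's theorem, $\rho$ has the law of the absolute value of a standard Brownian motion. On an extension of the probability space we may therefore write $\rho=|\tilde W|$ for such a motion $\tilde W$.

Comparing covariances shows that $(\theta\oplus X_{1/k})_{k\ge1}$ has the law of $(\hat\theta_k)_{k\ge1}$, and that $Z_k=k\tilde W_{1/k}$ is a standard Gaussian random walk. Put $t=1/k$ in (5) and multiply by $\sqrt k$ to obtain the coupling. An error in round $k$ then forces $|Z_k|>z_k\sqrt k$. ∎

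### B.6 Proof of Theorem 3

We may assume $\Gamma>z+9$, since otherwise the bound is at least $1$. Fix an arm with $H_a\ne0$, and apply Lemma 1 with $Y=G$. The matrix $y$ has independent $\mathcal N(0,1)$ entries. Define

$$f(y)=\frac{\det(S+y)}{\det S},\qquad \psi(y)=\mathrm{sign}(f(y))\,\sigma_{\min}(S+y).$$

The function $\psi$ is a signed distance to $\{f=0\}$, so it is 1-Lipschitz. Where $f\ne0$, we have $\nabla f=f\cdot(S+y)^{-T}$, and hence $\psi=f/\|\nabla f\|$ with the operator norm.

Expand $f=1+\sum_{k\ge1}f_k$, where

$$f_k(y)=\sum_{\mathcal S\subset[m],\,|\mathcal S|=k}\det(y_{\mathcal S,\mathcal S})\prod_{i\in\mathcal S}s_i^{-1}.$$

The monomials in this expansion are distinct and multilinear, so they are orthonormal under the Gaussian law. Let $\kappa=\sum_is_i^{-2}$. Proposition 2(c) gives $\kappa\le3/\Gamma^2\le1/27$. We have

$$\mathbb Ef_k^2=k!\sum_{|\mathcal S|=k}\prod_{i\in\mathcal S}s_i^{-2}\le\kappa^k,\qquad \mathbb E\|\nabla f_k\|_F^2=k\,\mathbb Ef_k^2.$$

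Terms of different degrees are orthogonal, as are their gradients, and $\nabla f_1=S^{-1}$. So $U=|f-1|$ and $V=\|\nabla f-S^{-1}\|_F$ satisfy

$$\mathbb EU^2\le\frac{\kappa}{1-\kappa},\qquad\mathbb EV^2\le\sum_{k\ge2}k\kappa^k\le\frac{2\kappa^2}{(1-\kappa)^2}.$$

Minkowski's inequality gives

$$\big(\mathbb E(U+\Gamma V)^2\big)^{1/2}\le\frac{27}{26}\cdot\frac{\sqrt3+3\sqrt2}{\Gamma}<\frac{6.21}{\Gamma}.$$

Since $(6.21/9)^2<1/2$, Markov's inequality shows that $U+\Gamma V<9/\Gamma$ with probability greater than $1/2$. On this event, using $\|S^{-1}\|\le1/\Gamma$,

$$f\ge1-U>1-\frac9\Gamma+\Gamma V\ge(\Gamma-9)\Big(\frac1\Gamma+V\Big)\ge(\Gamma-9)\|\nabla f\|.$$

Hence $\mathbb P(\psi>\Gamma-9)\ge1/2$.

Gaussian isoperimetry [19] says that a 1-Lipschitz function of a standard Gaussian vector with $\mathbb P(\psi>c)\ge1/2$ satisfies $\mathbb P(\psi\le c-t)\le\bar\Phi(t)$ for $t\ge0$. Therefore $\mathbb P(\psi\le z)\le\bar\Phi(\Gamma-z-9)$.

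Take a union bound over the at most $K+L$ nonempty walls. Outside the exceptional event, every $D_a$ keeps its sign and every wall is farther than $z$ from $\hat\theta$. By (1) and Proposition 1, $\hat{\mathcal I}=\mathcal I(\theta)$ and $\hat\Gamma>z$. ∎

### B.7 Proof of Theorem 4

**(a)** The upper bound is Theorem 2. For the lower bound, take $L=1$, $K=3$, $K_0=1$, $n_1=1$, $\Sigma=\mathbf I$ and $\bar c=0$. Let $R>1$ and $\epsilon=R^{-2}$. Give arms $1,2,3$ the (cost, reward) means $(-R,0)$, $(-1,0)$ and $(1,\epsilon)$.

The line through arms 1 and 3 has positive slope and passes above arm 2, so $\mathcal I(\theta)=\{1,3\}$. In terms of the means $(c,r)$ of arm 1,

$$\{c<0,\ r>\epsilon\}\subset C_{\{1,4\}},\qquad\{r<\epsilon(1+c)/2\}\subset C_{\{2,3\}}.$$

The empirical reward of arm 1 after $k$ rounds is $Z_k/k$ for a standard Gaussian random walk $(Z_k)$. Fix the noise and let $R\to\infty$. Almost surely, for each $k$, we have $\hat{\mathcal I}_k\ne\{1,3\}$ for all large $R$, and $\liminf_R\hat\Gamma_k\ge|Z_k|/\sqrt k$.

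So if $|Z_k|>z_k\sqrt k$ for some $k\le T$, then for all large $R$ the algorithm stops by round $k$ and errs. Fatou's lemma completes the proof.

**(b)** Let $\theta'$ be an instance at distance $\Gamma$ from $\theta$ and outside its cell. Returning $\mathcal I(\theta)$ is an error under $\theta'$, so this event defines a level-$\delta$ test of $\theta'$ against $\theta$. The two laws differ by a Gaussian shift of standardized length $\Gamma$. By the Neyman–Pearson lemma, the power is at most $\Phi(\Gamma-q_\delta)$. ∎

### B.8 Proof of Theorem 5

**(a)** Draw the sample sequence of every arm in advance. Suppose $\hat\theta\in C_{\mathcal J}$, $\theta\notin C_{\mathcal J}$ and $\hat\Gamma>z$. Some condition defining $C_{\mathcal J}$ fails at $\theta$, and it involves only $\mathcal J$ and at most one more arm. Choose a set $\mathcal S\subset[K_0]$ of size $\nu$ containing the unknown arms among these.

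Delete the unknown arms outside $\mathcal S$. In the smaller problem, the empirical instance is in the cell of $\mathcal J$ and the true instance is not. Deletion only removes walls, so the empirical gap still exceeds $z$. For each fixed $\mathcal S$ and each fixed $(n_a)_{a\in\mathcal S}$, Theorem 1 bounds the probability of a wrong basis with such a gap by $2\bar\Phi(z)$. There are at most $(K_0N)^\nu$ choices.

**(b)** Take $K_0=L+1$, $\Sigma=\mathbf I$ and $\bar c=\mathbf 0$. Let $\theta=R\theta^0$, where $\theta^0_a=(e_a,1)$ for $a\le L$ and $\theta^0_{L+1}=(-\mathbf 1,-L)$. The known arm $o=L+2$ has costs $-\epsilon\mathbf 1$ and reward $0$.

For $\epsilon>0$, the basis $[L]\cup\{o\}$ has $x_a=\epsilon x_o/R>0$ for $a\le L$. Its dual vector is $(h\mathbf 1,hL\epsilon)$ with $h=R/(R+L\epsilon)\in(0,1)$. All its nonbasic $\ell_a$ are negative, so it equals $\mathcal I(\theta)$.

The matrix $\theta^0$ has rank $L$, right null vector $\mathbf 1$, and left null vector $v=(-\mathbf 1,1)/\sqrt{L+1}$. The sampling rule pulls each unknown arm once, and pulls it again if its first sample has negative inner product with $v$. Put $\eta_a=v^T\hat\theta_a$. The pairs $(\eta_a,n_a)$ are i.i.d. and do not depend on $R$ or $\epsilon$. They satisfy $\mathbb E\eta_a=1/(2\sqrt{2\pi})$ and $\mathbb E[1/n_a]=3/4$. By the law of large numbers,

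$$\Xi:=\frac{\sum_a\eta_a}{\sqrt{\sum_a1/n_a}}\qquad\text{satisfies}\qquad\frac{\Xi}{\sqrt L}\to\frac1{\sqrt{6\pi}}>\frac15\quad\text{in probability}.$$

Now fix $L$ and a noise realization with $\Xi>\sqrt L/5$. Consider the wrong basis $\mathcal J=[L+1]$, first with $\epsilon=0$. At $\theta$ it has $x=\mathbf 1/(L+1)$, and $\ell_a=-1$ for every virtual arm. Each $D_a$ is homogeneous in $\theta$. So, as $R\to\infty$, all determinants other than $D_o$ have a common strict sign at $\hat\theta$, and the distances to their walls tend to infinity.

For arm $o$, the equations $\hat{\mathbf c}_{\mathcal J}\hat x=\mathbf 0$ and $\mathbf A_o=\mathbf b$ give

$$\hat\ell_o=-\hat{\mathbf r}_{\mathcal J}^T\hat x=-\sqrt{L+1}\sum_a\eta_a\hat x_a\ \longrightarrow\ -\frac{\sum_a\eta_a}{\sqrt{L+1}}<0.$$

Hence $\hat{\mathcal I}=\mathcal J$ for large $R$.

Since $D_o=\pm\det\theta$, the distance from $\hat\theta$ to wall $o$ is $1/\|\mathrm{diag}(n)^{-1/2}\hat\theta^{-1}\|$. The adjugate of $\theta^0$ is a nonzero multiple of $\mathbf 1v^T$. Dividing $\mathrm{adj}(\hat\theta)$ and $\det\hat\theta$ by $R^L$ shows that $\hat\theta^{-1}\to\mathbf 1v^T/\sum_a\eta_a$. Therefore $\hat\Gamma\to\Xi$.

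For large $R$, the closed ball of radius $\sqrt L/5$ around $\hat\theta$ thus lies in $C_{\mathcal J}$. By compactness, this persists for all small $\epsilon>0$. Applying Fatou's lemma first in $R$ and then in $\epsilon$, we can choose them for each $L$ so that

$$\mathbb P_\theta(\hat{\mathcal I}=\mathcal J,\ \hat\Gamma>\sqrt L/5)\ \ge\ \mathbb P(\Xi>\sqrt L/5)-1/L\ \longrightarrow\ 1.\qquad∎$$
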